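\documentclass[onecolumn, 10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Linear Programming Threshold for Goldreich's Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mori, Koshiba, Watanabe and Yamamoto found the threshold of the linear programming (LP) attack, over the local marginal polytope, on a random Goldreich generator of locality $k$ when $u\in\omega(1)\cap o(n)$ of its $n$ input variables are known.
Let $3\le r\le k$, and let the generator have $\mu n^{r-1}/u^{r-2}$ local functions.
The critical value of $\mu$ is $\binom{k}{r}^{-1}\frac{(r-2)^{r-2}}{r(r-1)^{r-1}}$.
Below it, the LP fixes fewer than $u/(r-2)$ further variables if the local functions are $(r-1)$-wise independent.
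Above it, the LP fixes all but an arbitrarily small constant fraction of the variables if the inverse images of the local functions are MDS codes of dimension $r-1$.
Both statements fail with probability exponentially small in $u$.
We give a short self-contained proof, with the same exponents.
Following an idea of Krivelevich and Sudakov, we test possible constraints one at a time.
Each direction then reduces to a count of the tests and a Chernoff bound for a binomial random variable.
\end{abstract}

\section{Introduction}
Goldreich proposed a candidate one-way function in which each output bit is a predicate of a constant number of input bits~\cite{goldreich}.
With more outputs than inputs, it is also a candidate pseudorandom generator.
Over the binary alphabet, its security has been studied against linear tests~\cite{mst} and against semidefinite programming relaxations~\cite{ow}.
Mori, Koshiba, Watanabe and Yamamoto~\cite{mkwy} considered arbitrary finite alphabets and an attacker who knows $u\in\omega(1)\cap o(n)$ of the $n$ input variables.
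They determined how many local functions the attacker needs in order to succeed with the linear programming (LP) relaxation over the local marginal polytope.
The negative half of their theorem holds for $(r-1)$-wise independent local functions, and the positive half for local functions with MDS inverse image, where $r\ge3$.

The proof in~\cite{mkwy} follows a peeling algorithm through the Markov chain that records the number of constraints of each degree.
This chain is bounded by two auxiliary chains, whose multivariate moment generating functions are estimated recursively.
Above the threshold, the estimates cover the first $O(u)$ steps, and the giant component theorem for random hypergraphs is used to reach linear size.
The later account by Mori and Watanabe~\cite{mw}, which is the only other one we know, takes the same route and finishes with a first moment bound for stopping sets of linear size.
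A threshold of a similar kind occurs in bootstrap percolation on $G(n,p)$~\cite{jltv}.
The spreading rule there is different, and the simplified proof by Kang and Makai~\cite{km} also has several stages, using a martingale and a giant component.

In this paper, we prove the theorem of~\cite{mkwy}, including its probability bounds, with none of these tools.
We grow the set of known variables by asking, for one $k$-set at a time, whether it is a constraint.
To bound the growth from above, we ask about all $k$-sets with \emph{at least} $r-1$ known variables.
To bound it from below, we ask only about those with \emph{exactly} $r-1$.
In the second search every positive answer gives exactly $k-r+1$ new variables, so overlaps between constraints never have to be estimated.
For this reason, one inequality covers all sizes from $u$ to nearly $n$.

The method comes from the proof of the Erd\H{o}s--R\'enyi phase transition by Krivelevich and Sudakov~\cite{ks}.
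They feed a graph search with independent bits, a coupling that they trace to Benjamini and Schramm~\cite{bs}, and compare the number of questions with the number of positive answers.
Lemmas~\ref{lem:upper} and~\ref{lem:lower} below are the analogues of their two counts.
Cooley, Kang and Person~\cite{ckp} extended the method to components of random hypergraphs.
For $k=r=3$, growth along hyperedges with exactly two old vertices is the propagation studied in~\cite{cow}.
The relation between the LP and stopping sets is due to Feldman, Wainwright and Karger~\cite{fwk}, and was adapted to the present setting in~\cite{mkwy}; we include its proof.
Our contribution is the observation that the two searches above already give the threshold and both exponents of~\cite{mkwy}.

\section{Goldreich's generators and their local functions}
\subsection{The generator}
Write $[n]:=\{1,\dotsc,n\}$, and fix an alphabet size $q\ge2$, a locality $k$ and an output length $l$.
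A generator consists of local functions $f_a\colon[q]^k\to[q]^l$ for $a\in[m]$, each with a $k$-tuple of distinct indices in $[n]$.
Let $\partial(a)$ be the set of these indices, and let $\bm{x}^{(a)}$ be the corresponding subvector of $\bm{x}\in[q]^n$.
The generator maps $\bm{x}$ to $(f_a(\bm{x}^{(a)}))_{a\in[m]}$.
We regard the sets $\partial(a)$ as the hyperedges of a hypergraph on $[n]$.

\subsection{Independence and MDS inverse images}
\begin{definition}[$(r-1)$-wise independence]
Let $\bm{Z}$ be uniform on $[q]^k$.
A local function $f$ is $(r-1)$-wise independent if $((Z_i)_{i\in T},f(\bm{Z}))$ is uniform on $[q]^{|T|}\times[q]^l$ whenever $T\subseteq[k]$ and $|T|\le r-1$.
\end{definition}

\begin{definition}[MDS inverse image]
A local function $f\colon[q]^k\to[q]^{k-r+1}$ has MDS inverse image of dimension $r-1$ if every set $f^{-1}(\bm{y})$ has $q^{r-1}$ elements and minimum Hamming distance $k-r+2$.
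\end{definition}

In the second case, two elements of $f^{-1}(\bm{y})$ that agree in $r-1$ positions are equal.

\section{Random generators and main result}\label{sec:main}
Throughout, $3\le r\le k$ and $\mu>0$ are constants, $u=u(n)\in\omega(1)\cap o(n)$ is an integer, and $n$ is sufficiently large.
Put
\begin{equation*}
m:=\left\lfloor\mu\frac{n^{r-1}}{u^{r-2}}\right\rfloor,\qquad
\mu_\mathrm{c}:=\binom{k}{r}^{-1}\frac{(r-2)^{r-2}}{r(r-1)^{r-1}}.
\end{equation*}
The local functions are given, and their $m$ tuples of indices are chosen independently and uniformly.
For a planted input $\bm{x}^*\in[q]^n$, the attacker sees the generator, the outputs $\bm{y}_a:=f_a(\bm{x}^{*(a)})$ and the values $x^*_1,\dotsc,x^*_u$.
The following two statements form the main theorem of~\cite{mkwy}.
The LP, and what it means for the LP to fix a variable, are defined in the next section.

\begin{theorem}\label{thm:main0}
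Suppose that every local function is $(r-1)$-wise independent and that $\mu<\mu_\mathrm{c}$.
With probability $1-e^{-\Omega(u)}$, the LP fixes fewer than $u/(r-2)$ variables besides the $u$ known ones.
\end{theorem}

\begin{theorem}\label{thm:main1}
Suppose that every local function has MDS inverse image of dimension $r-1$ and that $\mu>\mu_\mathrm{c}$.
For every constant $\alpha\in(0,1)$, with probability $1-e^{-\Omega(u)}$, the LP fixes more than $(1-\alpha)n$ variables.
\end{theorem}

\section{The linear program, closed sets and stopping sets}
\begin{definition}[LP over the local marginal polytope]
A feasible solution consists of distributions $b_i$ on $[q]$ for $i\in[n]$ and $b_{(a)}$ on $[q]^{\partial(a)}$ for $a\in[m]$, such that $b_i$ is the $i$-th marginal of $b_{(a)}$ whenever $i\in\partial(a)$, and $b_i(x_i^*)=1$ for $i\in[u]$.
The LP minimizes
\begin{equation*}
\sum_{a=1}^m\Pr_{\bm{Z}\sim b_{(a)}}\left(f_a(\bm{Z})\ne\bm{y}_a\right).
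\end{equation*}
It \emph{fixes} the variable $i$ if $b_i(x_i^*)=1$ in every optimal solution.
\end{definition}

The planted input gives the value zero.
Hence a feasible solution is optimal exactly when each $b_{(a)}$ is supported on $f_a^{-1}(\bm{y}_a)$.

\begin{definition}[Closure]
A set $S\subseteq[n]$ is \emph{closed} if it contains every hyperedge that meets it in at least $r-1$ vertices.
An intersection of closed sets is closed, so there is a smallest closed set containing $[u]$.
We denote it by $C$.
\end{definition}

The complements of closed sets are the $(k-r+2)$-stopping sets of~\cite{mkwy}.
Thus $[n]\setminus C$ is the largest such stopping set disjoint from $[u]$.

\begin{lemma}[\cite{fwk}, \cite{mkwy}]\label{lem:lp}
If every local function is $(r-1)$-wise independent, then some optimal solution has $b_i$ uniform for all $i\notin C$.
If every local function has MDS inverse image of dimension $r-1$, then the LP fixes all $i\in C$.
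\end{lemma}
\begin{proof}
For the first claim, let $b_i$ be the point mass at $x_i^*$ for $i\in C$, and uniform otherwise.
Let $b_{(a)}$ be uniform on those elements of $f_a^{-1}(\bm{y}_a)$ that agree with $\bm{x}^*$ on $\partial(a)\cap C$; the vector $\bm{x}^{*(a)}$ is one of them.
The marginals at $i\in\partial(a)\cap C$ are correct.
If $i\in\partial(a)\setminus C$, then $|\partial(a)\cap C|\le r-2$ because $C$ is closed.
Applying $(r-1)$-wise independence to $(\partial(a)\cap C)\cup\{i\}$ shows that the marginal at $i$ is uniform.
So the solution is feasible and optimal.

For the second claim, take an optimal solution and let $S:=\{i\mid b_i(x_i^*)=1\}\supseteq[u]$.
If $|\partial(a)\cap S|\ge r-1$, then every vector in the support of $b_{(a)}$ lies in $f_a^{-1}(\bm{y}_a)$ and agrees with $\bm{x}^{*(a)}$ in $r-1$ positions.
It therefore equals $\bm{x}^{*(a)}$, and so $\partial(a)\subseteq S$.
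Hence $S$ is closed and contains $C$.
\end{proof}

It remains to estimate $|C|$, which depends only on the hypergraph.
Put
\begin{equation*}
d:=k-r+1,\qquad c:=\mu\binom{k}{r-1},\qquad
\varphi(\lambda,\tau):=c(1+\tau)^{r-1}\left(e^{d\lambda}-1\right)-\lambda\tau.
\end{equation*}
The function $g(\tau):=\tau/(1+\tau)^{r-1}$ is strictly increasing on $[0,1/(r-2)]$ and decreasing afterwards.
Since $dc=\mu r\binom{k}{r}$,
\begin{equation}\label{eq:max}
\max_{\tau\ge0}g(\tau)=\frac{(r-2)^{r-2}}{(r-1)^{r-1}}=\frac{\mu_\mathrm{c}}{\mu}\,dc.
\end{equation}
In particular, if $\mu<\mu_\mathrm{c}$, there is a unique $\tau^*\in(0,1/(r-2))$ with $g(\tau^*)=dc$.

\begin{theorem}\label{thm:sub}
Let $\mu<\mu_\mathrm{c}$ and $\tau>\tau^*$.
Then $\Psi:=\inf_{\lambda>0,\,\tau'\in(0,\tau)}\varphi(\lambda,\tau')$ is negative, and
\begin{equation*}
\Pr\left(|C|\ge(1+\tau)u\right)\le3\exp\{\Psi u\}.
\end{equation*}
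\end{theorem}

\begin{theorem}\label{thm:super}
Let $\mu>\mu_\mathrm{c}$, and let $\alpha\in(0,1)$ be a constant.
Then $\Phi:=\sup_{\tau>0}\inf_{\lambda<0}\varphi(\lambda,\tau)$ is negative, and
\begin{equation*}
\Pr\left(|C|\le(1-\alpha)n\right)\le\exp\left\{\Phi u+O\left(\log u+u^2/n\right)\right\}.
\end{equation*}
\end{theorem}

These are the two quantitative theorems on large stopping sets in~\cite{mkwy}, with the factor $\exp\{O(1+u^2/n)\}$ of the first one replaced by $3$.
By Lemma~\ref{lem:lp}, Theorem~\ref{thm:sub} with $\tau=1/(r-2)$ gives Theorem~\ref{thm:main0}.
Since $\log u+u^2/n=o(u)$, Theorem~\ref{thm:super} gives Theorem~\ref{thm:main1}.

\section{Counting the tests of a search}
\subsection{The two searches}
We first make the hyperedges independent by the usual Poisson approximation (cf.~\cite[Ch.~5]{mu}).
Draw $M$ hyperedges instead of $m$, where $M$ is an independent Poisson variable of mean $m$.
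Then the $k$-subsets of $[n]$ are present independently, each with probability
\begin{equation*}
p:=1-\exp\left\{-m\Big/\binom{n}{k}\right\}.
\end{equation*}
Write $\Pr_p$ for this model.
Adding hyperedges can only enlarge $C$, and both $\Pr(M\ge m)$ and $\Pr(M\le m)$ tend to $1/2$ by the central limit theorem.
Conditioning on these two events gives, for large $n$ and all $t$,
\begin{equation}\label{eq:poisson}
\Pr(|C|\ge t)\le3\Pr\nolimits_p(|C|\ge t),\qquad
\Pr(|C|\le t)\le3\Pr\nolimits_p(|C|\le t).
\end{equation}

\begin{definition}[Full and restricted search]
Start with $K:=[u]$.
While some untested $k$-set is eligible, take the lexicographically first one, $A$, and test whether it is a hyperedge.
If it is, replace $K$ by $K\cup A$.
In the \emph{full search}, $A$ is eligible when $|A\cap K|\ge r-1$ for the current $K$.
In the \emph{restricted search}, $A$ is eligible when $|A\cap K|=r-1$.
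\end{definition}

Since $C$ is closed, both searches keep $K\subseteq C$.
The full search ends at a closed set, and hence at $C$.

In either search, no set is tested twice, and the next set is determined by the earlier answers.
So, given the past, each answer is positive with probability $p$.
After the search ends, continue the sequence of answers with fresh coin tosses of bias $p$.
The result is an infinite sequence of independent Bernoulli variables.
Let $X(N)$ be the number of positive answers among the first $N$.
For every integer $N\ge0$ and real $\lambda$,
\begin{equation}\label{eq:mgf}
\mathbb{E}\left[e^{\lambda dX(N)}\right]=\left(1+p(e^{d\lambda}-1)\right)^N\le\exp\left\{pN(e^{d\lambda}-1)\right\}.
\end{equation}

\subsection{The full search for the upper bound}
\begin{lemma}\label{lem:upper}
For real $t\in(u,n]$, let $\overline{N}_t:=\binom{\lfloor t\rfloor}{r-1}\binom{n-r+1}{d}$. Then
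\begin{equation*}
\Pr\nolimits_p(|C|\ge t)\le\Pr\left(dX(\overline{N}_t)\ge t-u\right).
\end{equation*}
\end{lemma}
\begin{proof}
Suppose $|C|\ge t$.
Consider the test at which the full search first reaches size at least $t$, and let $K$ be its set just before that test.
Every set tested so far, including this one, has at least $r-1$ vertices in $K$.
As $|K|<t$, there are at most $\overline{N}_t$ such sets.
Each positive answer adds at most $d$ vertices, so at least $(t-u)/d$ of these tests were positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $\tau'\in(0,\tau)$ and $t:=(1+\tau')u$, so that $t\le n$ for large $n$.
From $p\le m/\binom{n}{k}$ and $\binom{n}{k}\binom{k}{r-1}=\binom{n}{r-1}\binom{n-r+1}{d}$, we get
\begin{equation*}
p\overline{N}_t\le m\binom{k}{r-1}\frac{\binom{\lfloor t\rfloor}{r-1}}{\binom{n}{r-1}}
\le m\binom{k}{r-1}\left(\frac{t}{n}\right)^{r-1}\le c(1+\tau')^{r-1}u.
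\end{equation*}
By Lemma~\ref{lem:upper}, Markov's inequality and~\eqref{eq:mgf}, for every $\lambda>0$,
\begin{equation*}
\Pr\nolimits_p\left(|C|\ge(1+\tau)u\right)\le\Pr\left(dX(\overline{N}_t)\ge\tau'u\right)\le\exp\{\varphi(\lambda,\tau')u\}.
\end{equation*}
Taking the infimum and using~\eqref{eq:poisson} gives the bound.
To see that $\Psi<0$, choose $\tau'$ with $\tau^*<\tau'<\min\{\tau,1/(r-2)\}$.
At $\lambda=0$, the function $\varphi(\lambda,\tau')$ vanishes and has derivative $(1+\tau')^{r-1}(dc-g(\tau'))<0$.
\end{proof}

\subsection{The restricted search for the lower bound}
\begin{lemma}\label{lem:lower}
Let $\underline{N}_s:=\binom{s}{r-1}\binom{n-s}{d}$. For real $t\in[u,n]$,
\begin{equation*}
\Pr\nolimits_p(|C|\le t)\le\sum_{s=u}^{\lfloor t\rfloor}\Pr\left(dX(\underline{N}_s)\le s-u\right).
\end{equation*}
\end{lemma}
\begin{proof}
If $|C|\le t$, the restricted search ends at a set $K$ of some size $s\in[u,t]$.
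Each positive answer added exactly $d$ vertices, so there were $(s-u)/d$ positive answers in all.
Since the search has ended, it has tested all of the $\underline{N}_s$ sets of size $k$ that have exactly $r-1$ vertices in $K$.
It therefore made at least $\underline{N}_s$ tests, and $X(\underline{N}_s)\le(s-u)/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
We first locate $\Phi$.
Let $\rho:=\mu_\mathrm{c}/\mu<1$.
By~\eqref{eq:max}, $\tau\le\rho dc(1+\tau)^{r-1}$ for all $\tau\ge0$.
For $\lambda=(\log\rho)/d<0$, this gives
\begin{equation*}
\varphi(\lambda,\tau)\le c(1+\tau)^{r-1}(\rho-1-\rho\log\rho)\le c(\rho-1-\rho\log\rho)<0,
\end{equation*}
so $\Phi<0$.
Also $\varphi(\lambda,\tau)\ge-c(1+\tau)^{r-1}$ for all $\lambda<0$, so $\Phi\ge-c=\inf_{\lambda<0}\varphi(\lambda,0)$.
Thus $\inf_{\lambda<0}\varphi(\lambda,\tau)\le\Phi$ holds for $\tau=0$ as well.

Now apply Lemma~\ref{lem:lower} with $t=(1-\alpha)n$, and let $P_s$ be the term of index $s$.
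By Markov's inequality and~\eqref{eq:mgf},
\begin{equation}\label{eq:Ps}
P_s\le\exp\left\{p\underline{N}_s(e^{d\lambda}-1)-\lambda(s-u)\right\}\qquad\text{for all }\lambda<0.
\end{equation}
Since $m=\Omega(n)$ and $m/\binom{n}{k}=O(1/n)$, we have $p=(1+O(1/n))\,\mu\,k!\,n^{-d}u^{2-r}$.
Hence, uniformly for $u\le s\le(1-\alpha)n$,
\begin{equation}\label{eq:mean}
p\underline{N}_s=\left(1+O(1/u)\right)cu\left(\frac{s}{u}\right)^{r-1}\left(1-\frac{s}{n}\right)^{d}.
\end{equation}
Choose a constant $L\ge\max\{1,|\Phi|\}$ with $c\alpha^dL^{r-2}\ge5$, which is possible because $r\ge3$.

If $s=(1+\tau)u\le Lu$, then~\eqref{eq:mean} reads $p\underline{N}_s=c(1+\tau)^{r-1}u+O(1+u^2/n)$.
As $|e^{d\lambda}-1|\le1$, the exponent in~\eqref{eq:Ps} is $\varphi(\lambda,\tau)u+O(1+u^2/n)$, uniformly in $\lambda<0$.
Taking the infimum over $\lambda$ gives $P_s\le\exp\{\Phi u+O(1+u^2/n)\}$.

If $Lu<s\le(1-\alpha)n$, then~\eqref{eq:mean} gives $p\underline{N}_s\ge4s$.
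Taking $\lambda=-1$ in~\eqref{eq:Ps} gives $P_s\le e^{-2s+s}=e^{-s}$.

Summing the two ranges and using~\eqref{eq:poisson}, we obtain
\begin{equation*}
\Pr\left(|C|\le(1-\alpha)n\right)\le3Lu\exp\left\{\Phi u+O(1+u^2/n)\right\}+6e^{-Lu}.
\end{equation*}
Since $-L\le\Phi$, this is the required bound.
\end{proof}

\section{Conclusion and discussion}
We have derived the LP threshold of~\cite{mkwy} for $3\le r\le k$, with both of its exponents, from two counts of tests.
The counts also explain the constant.
Reaching or stopping at size $(1+\tau)u$ is governed by a binomial variable of mean about $c(1+\tau)^{r-1}u$, and each positive answer is worth $d$ variables.
The search keeps growing when $dc(1+\tau)^{r-1}>\tau$ for every $\tau$, which by~\eqref{eq:max} is the condition $\mu>\mu_\mathrm{c}$.

The auxiliary results of~\cite{mkwy} on the case $r=2$ and on small stopping sets are not needed for the main theorem, and we have not treated them.
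Nor does our argument address the tighter polytope proposed at the end of~\cite{mkwy}, because Lemma~\ref{lem:lp} is specific to the local marginal polytope.

\end{document}
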